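# Solvability of generalized nonlinear variational-like inequalities on weakly compact sets: a local criterion in place of diagonal concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the variational-like inequality of Gao, Wang and Zhao, a compact perturbation of a strongly monotone problem, on a weakly compact and possibly nonconvex subset of a Banach space. The kernel $\eta$ is antisymmetric, bounded by a multiple of the distance, and weakly continuous in each variable. We first replace their 0-diagonal concavity hypothesis by a condition that is necessary and sufficient for the given problem. Our main result concerns kernels that admit a continuous $\eta$-strongly monotone mapping. For such a kernel and a weakly lower semicontinuous real function $\varphi$, the mixed inequality is solvable for every $\eta$-pseudomonotone mapping (in the sense of Brézis, with a one-sided bound) if and only if $(\eta,\varphi)$ satisfies two infinitesimal conditions, tangency and vanishing curvature. Finite curvature is enough when the strongly monotone mapping can be chosen locally Lipschitz. These conditions also give solutions of the original problem and, under a smallness assumption, a linearly convergent algorithm.

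**MSC:** 47J20; 49J40

**Keywords:** Variational-like inequality; Pseudomonotone mapping; Local-to-global principle; Symmetric game; Continuation method; Weakly compact set

## 1 Introduction

The existence theory of variational inequalities rests on convexity together with some form of monotonicity. In 1966, Hartman–Stampacchia [12] solved monotone variational inequalities on convex sets. In 1968, Brézis [2] extended the theory to pseudomonotone mappings, which allow nonmonotone terms of lower order. Later, Brézis–Nirenberg–Stampacchia [3] treated pseudomonotone bifunctions, and Kalmoun [13] relaxed their hypotheses. Chang–Zhang [5] and Nessah–Tian [17] gave intersection and solvability criteria that are necessary and sufficient under suitable topological assumptions. Those criteria are global conditions on a single problem.

In a variational-like inequality, the difference $v-u$ is replaced by a kernel $\eta(v,u)$; see, for instance, Ding [6], Ding–Luo [7] and Liu–Ume–Kang [15]. The usual existence proofs require a convexity property of $v\mapsto\langle Tu,\eta(v,u)\rangle$. In 2020, Gao–Wang–Zhao [10, Theorem 3.1] solved a compactly perturbed, strongly monotone inequality on a bounded closed convex subset of a reflexive space. Their hypothesis of this kind is the 0-diagonally concave relation.

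Our aim is to determine what is actually needed in place of that relation. The set $D$ is only assumed weakly compact. We keep the assumptions of [10] on the kernel itself, namely (a1) and (a2) below, and do not assume that it is affine, additive or differentiable.

- Theorem 3.1 gives an exact solvability criterion for the problem of [10]. It contains [10, Theorem 3.1].
- Theorem 4.2, the main result, assumes that some continuous $\eta$-strongly monotone mapping exists. It shows that Brézis' theorem holds for a pair $(\eta,\varphi)$ exactly when the pair satisfies a first-order tangency condition and has zero curvature. Both conditions only ask for approximate solutions of an equation near a given point, and neither involves the operator.
- Theorem 5.1 solves the problem of [10] under these local conditions. Theorem 5.2 shows that they are necessary for solvability with all admissible data when the nonsmooth term does not depend on the unknown.

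Several ideas are borrowed. The partition of unity argument follows Browder [4]. The use of finite systems of linear inequalities, and the passage from a dual to a primal inequality, go back to Minty [16]. That strict monotonicity makes randomized equilibria pure is known for concave games; see Ui [19]. Continuation by successive contractions was used by Lions–Stampacchia [14]. Our curvature is modelled on Federer's sets of positive reach [9], and the local-to-global statement on Tietze's theorem [18]. Sets closed under nonlinear means appear in Beauzamy's work on nonexpansive retracts [1].

## 2 Preliminaries

In what follows, $B$ is a real Banach space with dual $B^*$, and $D\subset B$ is nonempty and weakly compact. Topological terms refer to the norm unless the weak topology is named. We write $D(u,\rho)=\{v\in D:\|v-u\|\le\rho\}$. The kernel $\eta:D\times D\to B$ always satisfies:

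(a1) $\eta(u,v)=-\eta(v,u)$ and $\|\eta(u,v)\|\le\delta\|u-v\|$ for all $u,v\in D$, where $\delta>0$;

(a2) for each $v\in D$, the mapping $\eta(\cdot,v)$ is weak-to-weak continuous.

Thus $\|\eta(u,v)\|\le R:=\delta\operatorname{diam}D$. The functional $b:D\times D\to\mathbb R$ always satisfies:

(b1) $b(x,\cdot)$ is weakly lower semicontinuous for each $x\in D$;

(b2) for some $\gamma\ge0$ and all $x,y,u,v\in D$,
$$b(x,v)-b(x,u)+b(y,u)-b(y,v)\le\gamma\|x-y\|\|u-v\|.$$

Given $E,F:D\to B^*$, $N:B^*\times B^*\to B^*$ and $g:D\to D$, the problem of [10] is to find $u\in D$ with
$$\Phi(u,v):=\langle N(Eu,Fu),\eta(v,u)\rangle+b(gu,v)-b(gu,u)\ge0,\quad\forall v\in D.\tag{2.1}$$

**Special cases.**

(A) Let $\varphi:D\to\mathbb R$ be weakly lower semicontinuous, $T:D\to B^*$ and $s\ge0$. For $N(Eu,Fu)=Tu$ and $b(x,\cdot)=s\varphi$, problem (2.1) becomes
$$\Psi(u,v):=\langle Tu,\eta(v,u)\rangle+s\varphi(v)-s\varphi(u)\ge0,\quad\forall v\in D.\tag{2.2}$$
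This is our auxiliary inequality, and we denote it by $P(T,s)$.

(B) If also $\eta(v,u)=v-u$ and $D,\varphi$ are convex, then (2.2) is the classical mixed variational inequality.

**Definition 2.1** A mapping is *compact* if it is continuous and its range is relatively compact. A mapping $T:D\to B^*$ is *$\eta$-strongly monotone* with constant $\beta>0$ if
$$\langle Tu-Tv,\eta(u,v)\rangle\ge\beta\|u-v\|^2,\quad\forall u,v\in D.$$

Let $T$ be continuous and $\eta$-strongly monotone. Then $\Psi(\cdot,v)$ is upper semicontinuous, $\Psi(u,\cdot)$ is weakly lower semicontinuous and bounded below, and
$$\Psi(u,v)+\Psi(v,u)\le-\beta\|u-v\|^2.\tag{2.3}$$
If $e,e'\in B^*$ and $u,u'$ solve $P(T-e,s)$ and $P(T-e',s)$, then testing each inequality with the other solution gives
$$\|u-u'\|\le\frac\delta\beta\|e-e'\|.\tag{2.4}$$

**Definition 2.2** (cf. [2, 3]) A function $\Theta:D\times D\to\mathbb R$ vanishing on the diagonal is *pseudomonotone* if each $\Theta(\cdot,v)$ is bounded above and, for every net $u_\iota\rightharpoonup u$ in $D$,
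$$\liminf\Theta(u_\iota,u)\ge0\quad\Longrightarrow\quad\limsup\Theta(u_\iota,v)\le\Theta(u,v),\quad\forall v\in D.$$
A mapping $T$ is *$\eta$-pseudomonotone* if $(u,v)\mapsto\langle Tu,\eta(v,u)\rangle$ is pseudomonotone.

If $T$ is $\eta$-pseudomonotone, then $\Psi$ is pseudomonotone, because $\varphi$ is bounded below and $\limsup(\varphi(u)-\varphi(u_\iota))\le0$.

For $A\subset D$, let $\mathcal P(A)$ be the set of finitely supported probability measures $\mu=\sum\lambda_i[v_i]$ on $A$, where $[v]$ is the unit mass at $v$. For $w\in D$, put
$$m(\mu,w)=\int\eta(v,w)\,d\mu(v),\qquad V(\mu)=\inf_{z\in D}\int\|v-z\|^2\,d\mu(v),$$
$$\Delta(\mu,w)=\max\Bigl\{\|m(\mu,w)\|,\ \varphi(w)-\int\varphi\,d\mu\Bigr\}.$$
A *weight field* is a family $\mu_u=\sum_{i=1}^n\lambda_i(u)[v_i]\in\mathcal P(D)$, $u\in D$, with fixed points $v_i$ and weakly continuous functions $\lambda_i\ge0$.

**Definition 2.3**

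(1) The pair $(\eta,\varphi)$ satisfies the *tangency condition* if for all $u,v\in D$ there are $t_k\in(0,1)$ and $w_k\in D$ with $t_k\to0$, $w_k\to u$ and
$$\Delta\bigl((1-t_k)[u]+t_k[v],\,w_k\bigr)=o(t_k).$$

(2) Its *curvature* $\kappa(u)\in[0,\infty]$ at $u\in D$ is the infimum of the numbers $\kappa>0$ with the following property. For every $\rho_0>0$ there is $\rho>0$ such that each $\mu\in\mathcal P(D(u,\rho))$ admits $w\in D(u,\rho_0)$ with $\Delta(\mu,w)\le\kappa V(\mu)$.

In case (B), ordinary means show that tangency holds and $\kappa\equiv0$.

**Lemma 2.1** (Schauder) *Every compact self-mapping of a nonempty convex subset of a normed space has a fixed point.*

**Lemma 2.2** (von Neumann [20]) *For every real skew-symmetric matrix $(G_{ij})$ there is a probability vector $\lambda$ with $\sum_jG_{ij}\lambda_j\le0$ for all $i$.*

**Lemma 2.3** (Grothendieck [11]; Krein and Mazur, see [8]) *If $X$ is compact Hausdorff, a bounded subset of $C(X)$ that is compact for pointwise convergence is weakly compact. In a Banach space, the closed convex hull of a weakly compact set is weakly compact, and the weak and norm closures of a convex set coincide.*

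**Lemma 2.4** *Let $\Theta$ be pseudomonotone. There is $u\in D$ with $\Theta(u,\cdot)\ge0$ on $D$ if and only if every weight field satisfies*
$$\sup_{u\in D}\int\Theta(u,v)\,d\mu_u(v)\ge0.$$

*Proof* Necessity is immediate. Suppose that there is no solution. Fix $u\in D$ and choose $v$ with $\Theta(u,v)=-2a<0$. There are $c>0$ and a weakly open neighbourhood $U$ of $u$ in $D$ such that
$$w\in U,\quad\Theta(w,u)>-c\quad\Longrightarrow\quad\Theta(w,v)\le-a.$$
Otherwise the counterexamples, indexed by $(U,c)$, would form a net contradicting Definition 2.2.

Choose $t\in(0,1)$ with $t\sup\Theta(\cdot,v)\le(1-t)c/2$. By Definition 2.2 with $v=u$, no net converging weakly to $u$ satisfies $\Theta(u_\iota,u)>ta/2$ throughout. We may therefore shrink $U$ so that $\Theta(\cdot,u)\le ta/2$ on $U$. Treating the cases $\Theta(w,u)>-c$ and $\Theta(w,u)\le-c$ separately, we obtain
$$(1-t)\Theta(w,u)+t\Theta(w,v)\le-\tfrac12\min\{ta,(1-t)c\},\quad\forall w\in U.$$

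Cover $D$ by finitely many such sets $U_j$, with data $u_j,v_j,t_j$. Let $(\chi_j)$ be a subordinate weakly continuous partition of unity. The weight field $\mu_w=\sum_j\chi_j(w)\bigl((1-t_j)[u_j]+t_j[v_j]\bigr)$ has a negative supremum. □

**Lemma 2.5** *Let $T$ be $\eta$-strongly monotone, $u,w_k\in D$ and $\mu_k\in\mathcal P(D)$. If*
$$\int\bigl(\|v-u\|+\|Tv-Tu\|\bigr)\,d\mu_k\to0\quad\text{and}\quad\|Tw_k-Tu\|\,\|m(\mu_k,w_k)\|\to0,$$
*then $w_k\to u$.*

*Proof* Write $Tv-Tw_k=(Tv-Tu)+(Tu-Tw_k)$ in the monotonicity inequality and integrate:
$$\beta\int\|v-w_k\|^2\,d\mu_k\le R\int\|Tv-Tu\|\,d\mu_k+\|Tw_k-Tu\|\,\|m(\mu_k,w_k)\|\to0.$$
Now use $\|w_k-u\|\le\int(\|v-w_k\|+\|v-u\|)\,d\mu_k$. □

## 3 Existence of solutions for problem (2.1): an exact criterion

We impose the following conditions, in which $K$ denotes the closure of $E(D)$:

(c1) $E$ is compact, and $(y,u)\mapsto N(y,Fu)$ is continuous on $K\times D$;

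(c2) the mappings $N(y,F\cdot)$, $y\in K$, are $\eta$-strongly monotone with a common constant $\beta$;

(c3) $g$ is Lipschitz with constant $r$, and $\beta>\gamma r$.

**Theorem 3.1** *Under* (c1)–(c3), *the function $\Phi$ is pseudomonotone and the solution set of* (2.1) *is compact. This set is nonempty if and only if*
$$\sup_{u\in D}\int\Phi(u,v)\,d\mu_u(v)\ge0\quad\text{for every weight field }(\mu_u).\tag{3.1}$$

*Proof* For $y\in K$, define $\Phi_y$ by putting $y$ in place of $Eu$ in (2.1). By (a1), (b2), (c2) and (c3),
$$\Phi(u,v)+\Phi_{Eu}(v,u)\le-(\beta-\gamma r)\|u-v\|^2.\tag{3.2}$$
Hence $\Phi(\cdot,v)$ is bounded above by $R\max_{y\in K}\|N(y,Fv)\|+b(gv,v)-\min b(gv,\cdot)$.

Let $u_\iota\rightharpoonup u$ and $\liminf\Phi(u_\iota,u)\ge0$. The set $N(K,Fu)$ is compact, and $\eta(u_\iota,u)$ is bounded and weakly null. Together with (b1), this gives $\liminf\Phi_{Eu_\iota}(u,u_\iota)\ge0$. By (3.2), $u_\iota\to u$ in norm. Therefore, for every $v\in D$,
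$$\langle N(Eu_\iota,Fu_\iota),\eta(v,u_\iota)\rangle\to\langle N(Eu,Fu),\eta(v,u)\rangle.$$
Moreover, (b2) gives
$$b(gu_\iota,v)-b(gu_\iota,u_\iota)\le b(gu,v)-b(gu,u_\iota)+\gamma r\|u_\iota-u\|\|u_\iota-v\|.$$
Thus $\limsup\Phi(u_\iota,v)\le\Phi(u,v)$. So $\Phi$ is pseudomonotone, and Lemma 2.4 gives the criterion.

Every net of solutions has a weakly convergent subnet. The argument above shows that this subnet converges in norm to a solution, which proves compactness. □

**Remark 3.1** The hypotheses of [10, Theorem 3.1] imply ours. The conditions on $b$ there, applied to differences as in that paper, give (b1) and (b2). Lipschitz continuity of $N$ in its first argument gives the joint continuity in (c1).

To verify (3.1), use Lemma 2.1 on the convex hull of the $v_i$ to find $u=\sum\lambda_i(u)v_i$. At this point, diagonal concavity and the convexity of $b(gu,\cdot)$ give $\int\Phi(u,v)\,d\mu_u\ge0$. Thus Theorem 3.1 contains that result.

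Taking $E$ constant and $b=0$ also shows that every continuous $\eta$-strongly monotone mapping is $\eta$-pseudomonotone.

## 4 The auxiliary variational-like inequality and an iterative algorithm

We now pass from the global condition (3.1) to local conditions that do not involve the operator. Fix a weakly lower semicontinuous function $\varphi:D\to\mathbb R$. The first step turns a sufficiently accurate approximate solution into an exact one.

**Lemma 4.1** *Assume the tangency condition. Let $T$ be continuous and $\eta$-strongly monotone with constant $\beta$. Let $u_0\in D$ satisfy $2M\kappa(u_0)<\beta$, where $M=\|Tu_0\|+3$. Then there is $\varepsilon>0$ with the following property. If $\|e\|\le1$, $s\in[0,1]$, and the bifunction $\Psi$ of $P(T-e,s)$ satisfies $\Psi(u_0,\cdot)\ge-\varepsilon$ on $D$, then $P(T-e,s)$ has a solution.*

*Proof* Choose $\kappa>\kappa(u_0)$ with $2M\kappa<\beta$, and $\rho_0>0$ with $\|Tw-Tu_0\|\le1$ on $D(u_0,\rho_0)$. Take $\rho\le\rho_0$ as in Definition 2.3 and put $U=D(u_0,\rho)$. For each $\mu\in\mathcal P(U)$, select $w_\mu\in D(u_0,\rho_0)$ with
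$$\Delta(\mu,w_\mu)\le\kappa V(\mu).\tag{4.1}$$

Suppose that $\mu_k\in\mathcal P(U)$ and $\int\|v-u_0\|^2d\mu_k\to0$. Then $V(\mu_k)\to0$. Also $\int\|Tv-Tu_0\|\,d\mu_k\to0$, since $T$ is bounded on $U$ and continuous at $u_0$. By Lemma 2.5, $w_{\mu_k}\to u_0$. We can therefore fix $\varepsilon>0$ such that
$$\mu\in\mathcal P(U),\quad\int\|v-u_0\|^2d\mu\le\frac{2\varepsilon}\beta\quad\Longrightarrow\quad\|w_\mu-u_0\|\le\frac\rho2.\tag{4.2}$$
Let $e,s$ be as in the statement. Note that $\|Tw-e\|+s\le M$ for $w\in U$.

*Step 1: finite games.* Let $A\subset U$ be finite with $u_0\in A$. Apply Lemma 2.2 to the matrix $\Psi(z,v)-\Psi(v,z)$, $z,v\in A$. In view of (2.3), we obtain $\nu_A\in\mathcal P(A)$ with
$$\int\bigl(2\Psi(z,v)+\beta\|v-z\|^2\bigr)\,d\nu_A(v)\le0,\quad\forall z\in A.$$
The choice $z=u_0$ gives $\int\|v-u_0\|^2d\nu_A\le2\varepsilon/\beta$. Hence (4.2) applies to every convex combination of the measures $\nu_A$.

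Take an ultrafilter $\mathcal U$ on the family of these sets $A$ that contains $\{A:z\in A\}$ for every $z\in U$. For $f:D\to\mathbb R$ bounded below, put $Lf=\lim_{\mathcal U}\int f\,d\nu_A\in(-\infty,\infty]$. Then
$$2L\Psi(z,\cdot)+\beta L\|\cdot-z\|^2\le0,\quad\forall z\in U.\tag{4.3}$$
Set $V_*=\inf_{z\in D}L\|\cdot-z\|^2$, and put $\ell_\xi(w)=L\langle\xi,\eta(\cdot,w)\rangle$ for $\xi\in B^*$.

*Step 2: passing* (4.1) *to the limit.* We claim that some $w\in D(u_0,\rho/2)$ satisfies
$$|\ell_\xi(w)|\le\kappa V_*\|\xi\|\quad(\xi\in B^*),\qquad\varphi(w)\le L\varphi+\kappa V_*.\tag{4.4}$$

Let $\mathcal C$ be the space of weakly continuous real functions on $D$, with the supremum norm. By (a1) and (a2), the set $\{\langle\xi,\eta(v,\cdot)\rangle:v\in D\}\subset\mathcal C$ is bounded and pointwise compact. By Lemma 2.3, its closed convex hull is weakly compact. Hence $\langle\xi,m(\nu_A,\cdot)\rangle$ converges weakly in $\mathcal C$ along $\mathcal U$. Its limit is $\ell_\xi$, so $\ell_\xi\in\mathcal C$.

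For a finite subset $Z$ of the unit ball of $B^*$ and $\tau>0$, let $W(Z,\tau)$ be the set of $w\in D(u_0,\rho/2)$ such that
$$|\ell_\xi(w)|\le\kappa(V_*+\tau)+\tau\quad(\xi\in Z),\qquad\varphi(w)\le L\varphi+\kappa(V_*+\tau)+\tau.$$
This set is weakly closed. To see that it is nonempty, choose $z\in D$ with $L\|\cdot-z\|^2<V_*+\tau$. The sets $A$ for which
$$\int\|v-z\|^2d\nu_A\le V_*+\tau\quad\text{and}\quad\int\varphi\,d\nu_A\le L\varphi+\tau$$
form a member of $\mathcal U$. (The conditions involving $L\varphi$ are void if $L\varphi=\infty$.) Mazur's theorem in $\mathcal C^Z$ gives a convex combination $\mu$ of the corresponding $\nu_A$ with
$$\sup_{w\in D}|\langle\xi,m(\mu,w)\rangle-\ell_\xi(w)|\le\tau,\quad\forall\xi\in Z.$$
By (4.1) and (4.2), $w_\mu\in W(Z,\tau)$.

The sets $W(Z,\tau)$ decrease as $Z$ grows and $\tau$ decreases. By weak compactness they have a common point $w$, and this point satisfies (4.4).

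*Step 3: $w$ is a solution.* By (4.4),
$$L\Psi(w,\cdot)\ge-M\kappa V_*\ge-M\kappa L\|\cdot-w\|^2.$$
Put $z=w$ in (4.3). Since $2M\kappa<\beta$, we obtain $L\|\cdot-w\|^2=0$.

For $z\in U$, the function $f=\Psi(z,\cdot)$ is lower semicontinuous and bounded below. For each $\tau>0$ there is thus $C$ with $f\ge f(w)-\tau-C\|\cdot-w\|^2$. Hence $Lf\ge f(w)$, and (4.3) yields
$$\Psi(z,w)\le0,\quad\forall z\in U.\tag{4.5}$$

Given $v\in D$, take $t_k,w_k$ from the tangency condition for $(w,v)$. For large $k$ we have $w_k\in U$, and therefore
$$(1-t_k)\Psi(w_k,w)+t_k\Psi(w_k,v)\ge-M\Delta\bigl((1-t_k)[w]+t_k[v],w_k\bigr)=o(t_k).$$
By (4.5), $\liminf\Psi(w_k,v)\ge0$. Upper semicontinuity gives $\Psi(w,v)\ge0$. □

**Theorem 4.1** *Let $J:D\to B^*$ be continuous and $\eta$-strongly monotone with constant $\beta$. Assume the tangency condition and one of the following:*

(d1) *$\kappa(u)=0$ for all $u\in D$;*

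(d2) *$\kappa(u)<\infty$ for all $u\in D$, and $J$ is locally Lipschitz.*

*Then $P(J,1)$ has a unique solution.*

*Proof* Uniqueness follows from (2.4). Fix $a\in D$. Let $\Sigma$ be the set of $s\in[0,1]$ for which $P(J-(1-s)Ja,s)$ is solvable, and let $\Psi_s$ be the bifunction of this problem. The point $a$ is a solution for $s=0$. Put $s_0=\sup\Sigma$.

First we show that $s_0\in\Sigma$. Take a net $s_\iota\to s_0$ in $\Sigma$ whose solutions $u_\iota$ converge weakly to some $u_0$. By (2.3),
$$\beta\|u_\iota-u_0\|^2\le-\Psi_{s_\iota}(u_0,u_\iota).$$
The right side has nonpositive upper limit, by (a2) and the weak lower semicontinuity of $\varphi$. Hence $u_\iota\to u_0$, and passing to the upper limit gives $\Psi_{s_0}(u_0,\cdot)\ge0$.

Suppose now that $s_0<1$. For $\theta\ge0$, put
$$T_\theta=J-(1-s_0)Ja+\theta(J-Ju_0).$$
This mapping is $\eta$-strongly monotone with constant $(1+\theta)\beta$, and $T_\theta u_0=T_0u_0$. For $s\ge s_0$, the bifunction $\Psi$ of $P(T_\theta-e,s)$ therefore satisfies
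$$\Psi(u_0,\cdot)\ge-R\|e\|-(s-s_0)\bigl(\varphi(u_0)-\min\varphi\bigr).\tag{4.6}$$

Call $\theta$ *good* if there is $\tau\in(0,1-s_0]$ such that $P(T_\theta-e,s)$ is solvable whenever $\|e\|\le\tau$ and $s_0\le s\le s_0+\tau$. By (4.6) and Lemma 4.1, $\theta$ is good as soon as
$$2(\|T_0u_0\|+3)\,\kappa(u_0)<(1+\theta)\beta.$$
Under (d1), it follows that $0$ is good.

Under (d2), all large $\theta$ are good, and we descend to $0$. Let $\Lambda>0$ be a Lipschitz constant of $J$ on some $D(u_0,\rho_1)$. Let $\theta$ be good, with associated number $\tau$ and solutions $S(e,s)$. Let $0\le\theta'<\theta$ satisfy $\theta-\theta'\le\beta/(2\delta\Lambda)$, and choose $\rho\in(0,\rho_1]$ with $(\theta-\theta')\Lambda\rho\le\tau/2$. For $\|e\|\le\tau/2$ and $s\in[s_0,s_0+\tau]$, the mapping
$$Hu=S\bigl(e+(\theta-\theta')(Ju-Ju_0),\,s\bigr)$$
is defined on $D(u_0,\rho)$. By (2.4), it is Lipschitz with constant $1/2$.

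By (2.3) and (4.6), $\|Hu_0-u_0\|\le\rho/2$ when $\|e\|$ and $s-s_0$ are small enough. Then $H$ maps the complete set $D(u_0,\rho)$ into itself, and its fixed point solves $P(T_{\theta'}-e,s)$. Thus $\theta'$ is good. The admissible step length does not depend on $\theta$, so finitely many steps show that $0$ is good.

Finally, $J-(1-s)Ja=T_0+(s-s_0)Ja$. Since $0$ is good, $\Sigma$ contains numbers larger than $s_0$, a contradiction. Hence $1=s_0\in\Sigma$. □

The solvability of these strongly monotone problems now yields our main result, which covers nonmonotone mappings.

**Theorem 4.2** *Suppose that there is a continuous $\eta$-strongly monotone mapping $J:D\to B^*$. The following statements are equivalent:*

(i) *$(\eta,\varphi)$ satisfies the tangency condition and $\kappa\equiv0$;*

(ii) *$P(J-e,s)$ is solvable for all $e\in B^*$ and $s>0$;*

(iii) *for every weight field there is $u\in D$ with $\Delta(\mu_u,u)=0$;*

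(iv) *$P(T,1)$ is solvable for every $\eta$-pseudomonotone $T:D\to B^*$;*

(v) *for every $\mu\in\mathcal P(D)$ there is $w\in D$ with $\Delta(\mu,w)=0$.*

*If a locally Lipschitz $\eta$-strongly monotone mapping exists, they are also equivalent to:*

(i′) *$(\eta,\varphi)$ satisfies the tangency condition and $\kappa$ is finite everywhere.*

*Proof* (i)⇒(ii). Apply Theorem 4.1 to $(J-e)/s$.

(ii)⇒(iii). Let $\mu_u=\sum\lambda_i(u)[v_i]$ be a weight field. Put $m(u)=m(\mu_u,u)$ and $\psi(u)=\varphi(u)-\int\varphi\,d\mu_u$. Then $m$ is bounded and weak-to-weak continuous, and $\psi$ is weakly lower semicontinuous. Monotonicity gives
$$\langle Ju,m(u)\rangle\le\sum_i\lambda_i(u)\langle Jv_i,\eta(v_i,u)\rangle\le C:=R\max_i\|Jv_i\|.$$

Fix a finite set $Z\subset B^*$ and an integer $k\ge1$. Let $Se$ be the solution of $P(J-e,k)$, and put
$$Gu=k^2\sum_{\xi\in Z}\langle\xi,m(u)\rangle\,\xi.$$
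By (2.4), $GS$ is a continuous self-mapping of $\operatorname{span}Z$ with bounded range. It has a fixed point $e$ by Lemma 2.1. Set $u=Se$, so that $e=Gu$. Integrating the inequality for $u$ against $\mu_u$ gives $\langle Ju-Gu,m(u)\rangle\ge k\psi(u)$, whence
$$k\sum_{\xi\in Z}\langle\xi,m(u)\rangle^2+\psi(u)\le\frac Ck.\tag{4.7}$$

The subsets of $D$ defined by (4.7) are therefore nonempty. They are weakly closed and decrease as $Z$ and $k$ increase. Any common point satisfies $m(u)=0$ and $\psi(u)\le0$, which is (iii).

(iii)⇒(iv). The bifunction $\Psi$ of $P(T,1)$ is pseudomonotone. At the point supplied by (iii) we have $\int\Psi(u,v)\,d\mu_u\ge0$, so Lemma 2.4 applies.

(iv)⇒(ii). By Remark 3.1, $(J-e)/s$ is $\eta$-pseudomonotone.

(iii)⇒(v). Take constant weights.

(v)⇒(i). For each $\mu$ choose $w_\mu$ with $\Delta(\mu,w_\mu)=0$. If $\mu_k\in\mathcal P(D(u,\rho_k))$ and $\rho_k\to0$, then $w_{\mu_k}\to u$ by Lemma 2.5. Hence $\kappa(u)=0$. The same lemma applies to $\mu_k=(1-t_k)[u]+t_k[v]$ with $t_k\to0$ and gives tangency.

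Clearly (i) implies (i′). Conversely, (i′) and Theorem 4.1 give (ii) for a locally Lipschitz choice of $J$. This implies (i), which does not involve $J$. □

These results lead to the following scheme for (2.1).

**Algorithm 4.1** Given $u_0\in D$, let $u_{n+1}\in D$, $n\ge0$, be the solution of
$$\langle N(Eu_n,Fu_{n+1}),\eta(v,u_{n+1})\rangle+b(gu_n,v)-b(gu_n,u_{n+1})\ge0,\quad\forall v\in D.$$

**Remark 4.1** We have not decided whether (i′) implies (i) when no locally Lipschitz $\eta$-strongly monotone mapping exists.

## 5 Solvability of (2.1) under local conditions and convergence of Algorithm 4.1

**Theorem 5.1** *Assume* (c1)–(c3). *Suppose that, for each $x\in D$, the pair $(\eta,b(gx,\cdot))$ satisfies the tangency condition and has zero curvature everywhere. If a locally Lipschitz $\eta$-strongly monotone mapping exists, finite curvature suffices. Then:*

(a) *the solution set of* (2.1) *is nonempty and compact, and Algorithm 4.1 is well defined;*

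(b) *if also $N$ is $\alpha$-Lipschitz in its first argument, $E$ is $l$-Lipschitz, and $q:=(\gamma r+\alpha\delta l)/\beta<1$, then the solution $u$ is unique and $\|u_n-u\|\le q^n\|u_0-u\|$.*

*Proof* (a) By Theorem 4.2, each of the pairs satisfies (i). So does $(\eta,0)$, since removing $\varphi$ does not increase $\Delta$. For $y\in K$ and $x\in D$, Theorem 4.1 gives a unique $w=p(y,x)\in D$ with
$$\langle N(y,Fw),\eta(v,w)\rangle+b(gx,v)-b(gx,w)\ge0,\quad\forall v\in D.$$
Let $w'=p(y',x')$. Test each inequality with the other solution and add. By (a1), (b2), (c2) and (c3),
$$\beta\|w-w'\|\le\delta\|N(y,Fw)-N(y',Fw)\|+\gamma r\|x-x'\|.\tag{5.1}$$
Thus $p(y,\cdot)$ is a contraction of $D$. Its fixed point $h(y)$ satisfies
$$(\beta-\gamma r)\|h(y)-h(y')\|\le\delta\|N(y,Fh(y))-N(y',Fh(y))\|,$$
so $h:K\to D$ is continuous. This freezing of variables follows [10].

Since $D$ need not be convex, we apply Schauder's theorem in $B^*$. Fix $y_0\in K$ and put $J=N(y_0,F\cdot)$. Let $Se$ be the solution of $P(J-e,1)$ for $\varphi=0$. Then $S:B^*\to D$ is continuous by (2.4), and $SJu=u$ for all $u\in D$ by uniqueness. The mapping $JhES:B^*\to B^*$ is compact, so it has a fixed point $e$. For $u=Se$ we obtain $u=h(Eu)$, that is, $u=p(Eu,u)$. Hence $u$ solves (2.1). Compactness of the solution set was proved in Theorem 3.1.

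(b) By (5.1), $x\mapsto p(Ex,x)$ is a contraction with constant $q$. Its fixed points are the solutions of (2.1), and its iterates are those of Algorithm 4.1. □

**Theorem 5.2** *Let $b(x,\cdot)=\varphi$ for all $x\in D$, and take $\gamma=0$. Suppose that a continuous $\eta$-strongly monotone mapping $J$ exists. Then* (2.1) *is solvable for all $E,F,N,g$ satisfying* (c1)–(c3) *if and only if $(\eta,\varphi)$ satisfies the tangency condition and $\kappa\equiv0$.*

*Proof* Sufficiency is Theorem 5.1. For necessity, take $N(x,y)=x+y$, $E\equiv-e/s$, $F=J/s$ and $g=I$. This gives statement (ii) of Theorem 4.2. □

In the examples below, $b=0$ and $\varphi=0$, and $e_1,e_2,\dots$ are the unit vectors. The first example is outside the scope of [10].

**Example 5.1** Let $D$ be the closed unit ball of $\ell_2$, and let $\eta(u,v)=u-v+\omega(u,v)$. Here $\omega$ is any antisymmetric mapping that is both norm continuous and weak-to-weak continuous in each variable and satisfies $\|\omega(u,v)\|\le\frac14\|u-v\|^2$.

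The identity is $\eta$-strongly monotone with constant $1/2$, and ordinary means give $\kappa\le1/4$. If $\|u\|=1$, then $\langle u,\eta(v,u)\rangle\le-\frac14\|v-u\|^2$. So for all $u,v\in D$, the point $w_t=u+t\eta(v,u)$ lies in $D$ for small $t>0$. Moreover,
$$(1-t)\eta(u,w_t)+t\eta(v,w_t)=t\bigl(\eta(v,w_t)-\eta(v,u)\bigr)+O(t^2)=o(t).$$
Thus (i′) holds, and Theorem 5.1 applies with $N(x,y)=x+y$, $F=I$ and any compact $E$.

Now take $\omega(u,v)=\frac18(u_1+v_1)(u_1-v_1)|u_1-v_1|\,e_2$ and $E0=-e_2$. At the midpoint $0$ of $\pm e_1$,
$$\langle N(E0,F0),\eta(0,\pm e_1)\rangle=\tfrac18>0.$$
So 0-diagonal concavity fails, and so does 0-diagonal quasi-concavity.

**Example 5.2** None of the three hypotheses in the implication (i)⇒(iv) can be omitted.

(1) *Tangency.* Let $D=[0,1]\times\{0\}\subset\mathbb R^2$ and
$$\eta(u,v)=u-v+\operatorname{sgn}(u_1-v_1)\bigl(|u_1-v_1|-\tfrac12\bigr)^+e_2.$$
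The identity is $\eta$-strongly monotone and $\kappa\equiv0$. For $\mu=\frac34[0]+\frac14[e_1]$, the equation $m(\mu,w)=0$ forces $w=e_1/4$. But there $m(\mu,w)=e_2/16$, so (v) fails.

(2) *Curvature.* Let $D$ be the closed unit disc in the plane $x_3=0$ of $\mathbb R^3$. Put $\eta(u,v)=u-v+\sigma(u-v)e_3$, where $\sigma(x)=x_1^2x_2/\|x\|^2$ and $\sigma(0)=0$. The identity is $\eta$-strongly monotone. Since $\sigma(cx)=c\sigma(x)$ for all real $c$, tangency holds along segments. For equal weights at $e_1/2$, $e_2/2$ and $-(e_1+e_2)/2$, the only candidate is $w=0$, where $m(\mu,0)=-e_3/12$. Again (v) fails.

(3) *Existence of $J$.* Let $D$ be the unit circle in $\mathbb R^2$ and $\eta(u,v)=(v_1u_2-v_2u_1)e_1$. If the ordinary mean $\bar v$ of $\mu$ is nonzero, then $m(\mu,\bar v/\|\bar v\|)=0$. Hence (i) holds. Nevertheless, $P(T,1)$ has no solution for the constant mapping $T\equiv e_1$.

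**Remark 5.1** In Examples 5.2(1) and (2), Theorem 4.2 shows that $P(I-e,1)$ is unsolvable for some $e$, although $D$ is compact and convex. The concavity hypothesis of [10] therefore cannot simply be deleted. Theorem 3.1 gives its exact replacement for a single problem. Theorem 5.2 gives the exact local replacement for the whole class of problems when $b$ does not depend on its first argument.
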